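# Exact Input-Delay Tolerant Distributed Optimization of Networked Nonlinear Systems Without Memory, Timers or Sliding Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how closely a memoryless feedback can approach input-delay tolerant semiglobal convergence (IDTSC), a property that Xu, Liu, Ge, Wang and He defined for distributed optimization and obtained up to a residual error. A time-invariant, locally Lipschitz law is constructed in which each node uses only its own state and gradient and its neighbors' states. On every connected graph, and under all sufficiently small time-varying input delays, it makes the exact optimizer Lyapunov stable. It converges to the optimizer exponentially from every history in a prescribed ball, apart from a negligible set. The local costs may be nonconvex, provided their sum satisfies the Polyak–Łojasiewicz condition. The result is sharp in three respects. Unless some node sees all the gradients, no memoryless law achieves full IDTSC, no continuous law removes the exceptional set, and no continuously differentiable law converges exponentially from almost every initial state.

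## 1 Introduction

In distributed optimization, the nodes of a network must agree on a minimizer of the sum of their costs. The individual gradients do not vanish there, so consensus combined with local gradient descent leaves a bias. Three remedies are standard: auxiliary states [2, 3], a step size that decreases with time [4], and a discontinuous coupling that enforces a sliding mode [5, 6]. Recent low-memory designs still store a dual variable [7]. Zero-gradient-sum flows [8] need none of these devices, but must start on a cost-dependent set of measure zero.

Two impossibility results suggest that some such device is unavoidable. Shi, Proutiere and Johansson [9, Theorem 1] consider continuous memoryless laws that are injective in the gradient at consensus. They show that these reach optimal consensus only if the local costs have a common minimizer. Sundararajan, Van Scoy and Lessard [10, Corollary 6] show that no linear time-invariant iteration with one state vector per node is exact.

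The issue becomes sharper for networked nonlinear systems (NNSs) with input delays, since delay destroys sliding modes. Xu et al. [1] define IDTSC, which asks a memoryless law for exact convergence and local asymptotic stability. Their sign-based SIDT algorithm comes with an ultimate error bound, and this bound does not vanish with the delay. It is therefore natural to ask: *can any memoryless law reach the exact optimizer under input delay?*

The contributions are as follows.

1. A memoryless input-delay tolerant (MIDT) algorithm is constructed. It gives Lyapunov stability and, outside a negligible set of histories, exact exponential convergence (Theorem 1). The delays may be unknown, node-dependent and time-varying.
2. Sampling the algorithm gives a Lipschitz, time-invariant iteration with one state vector per node and exact linear convergence (Corollary 1). The only initial condition is that two designated nodes start at different points. Thus the obstructions in [9, 10] do not extend to almost-everywhere convergence of general Lipschitz laws.
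3. Full IDTSC is shown to be impossible for memoryless laws. The exceptional set is unavoidable for continuous laws, and Lipschitz regularity cannot be raised to $C^1$ (Theorem 2).

Several ingredients have precedents. Oblivious robots communicate through their movements [11] and simulate memory with their positions [12]. Modular arithmetic is used to compress decentralized communication in [13]. Giving up a null set to recover exponential convergence is familiar from nonholonomic control [14]. The separation of slow and fast solutions under small delay goes back to Ryabov and Driver [15]. The difficulty here is that the disagreement carrying all the information must itself vanish exponentially, under a Lipschitz law and from an unprepared initial state.

Section 2 formulates the problem. Section 3 contains the algorithm and the proofs. Section 4 works through an example, and Section 5 concludes.

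## 2 Problem Formulation and Preliminary

### 2.1 Notations and definitions

The Euclidean norm is $|\cdot|$, and $\operatorname{clip}(s)=\min\{1,\max\{0,s\}\}$. For a sequence $(a_k)_{k\in\mathbb Z}$, let $\langle a_k\rangle(\tau)$ be the continuous function that equals $a_k$ on $|\tau-k|\le 1/4$ and is affine between these intervals. Solutions are absolutely continuous, and differential relations hold almost everywhere.

**Definition 1 (Negligible set).** A set $\mathcal E\subset C([-d,0],\mathbb R^{nm})$ is *negligible* if it is closed and, for every history $\varphi$, the set $\{a\in\mathbb R^{nm}:\varphi+a\in\mathcal E\}$ has Lebesgue measure zero.

Such a set is nowhere dense, and it is shy in the sense of [16].

### 2.2 Communication graph

The graph $\mathcal G$ is undirected and connected, with $n\ge2$ nodes and neighbor sets $\mathcal N_i$. Fix a spanning tree. Number the nodes so that node 1 is a leaf attached to node 2, and each node $i\ge3$ has a parent $p(i)\in\{2,\dots,i-1\}$.

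### 2.3 Problem description

The NNS is
$$\dot x_i(t)=f_i(x_i(t))+g_i(x_i(t))\,u_i(t-d_i(t)),\qquad x_i,u_i\in\mathbb R^m, \tag{1}$$
with measurable delays $d_i(t)\in[0,d]$. The setting of [1] is $d_i\equiv d$. Node $i$ has a cost $\phi_i$, and all states should converge to a minimizer of $\Phi(y)=\sum_{i=1}^n\phi_i(y)$.

**Assumption 1.** The maps $f_i:\mathbb R^m\to\mathbb R^m$ and $g_i:\mathbb R^m\to\mathbb R\setminus\{0\}$ are $C^1$.

**Assumption 2.** Each $\nabla\phi_i$ is $L_i$-Lipschitz, and $\sum_iL_i\le L$.

**Assumption 3 (P–Ł condition).** The function $\Phi$ has a unique minimizer $x^*$, and $|\nabla\Phi|^2\ge2\mu(\Phi-\Phi(x^*))$ with $\mu>0$.

These assumptions cover the strongly convex setting of [1]. In the nonconvex case, the P–Ł condition is imposed here on the sum, whereas [1] imposes it on each term. The constants $L$ and $\mu$ are known to the designer. Dividing the costs by $L$, we take $L=1$ and $\mu\le1$.

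Write $\mathbf x^*=(x^*,\dots,x^*)$. For a continuous history $\varphi$, put
$$\nu(\varphi)=\max_i\max_{t\in[-d,0]}|\varphi_i(t)-x^*|,\qquad \mathcal B_r=\{\varphi:\nu(\varphi)\le r\}.$$

**Definition 2 (Memoryless law).** A memoryless law has the form
$$u_i=\xi_i\big((x_j,\nabla\phi_j(x_j))_{j\in\mathcal N_i\cup\{i\}}\big),$$
where each $\xi_i$ is a fixed, locally bounded Borel function.

The SIDT algorithm is of this form.

**Definition 3 (IDTSC [1]).** A law achieves IDTSC if for every $r>0$ there is $\bar d>0$ with the following property. For every constant delay $d\in(0,\bar d]$, the point $\mathbf x^*$ is locally asymptotically stable and attracts all histories in $\mathcal B_r$.

### 2.4 Preliminary lemmas

**Lemma 1.** The function $U=\sqrt{2(\Phi-\Phi(x^*))}$ is 1-Lipschitz, and
$$\sqrt\mu\,U\le|\nabla\Phi|\le U,\qquad \sqrt\mu\,|y-x^*|\le U(y)\le|y-x^*|. \tag{2}$$

*Proof.* The first inequality is Assumption 3. The second follows from $\Phi(y-\nabla\Phi(y))\le\Phi(y)-\frac12|\nabla\Phi(y)|^2$. It gives $|\nabla U|\le1$ away from $x^*$, hence the Lipschitz property and the fourth inequality. The third is the quadratic growth implied by the P–Ł condition [17]. ∎

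**Lemma 2 (Stable manifold theorem [18, Ch. IX, Theorem 6.1]).** Suppose that the Jacobian of a $C^1$ vector field at an equilibrium has $k$ eigenvalues with negative real part. Then there is a $k$-dimensional $C^1$ manifold that eventually contains each solution converging exponentially to that equilibrium.

## 3 Main Results

### 3.1 MIDT algorithm design

The distance between nodes 1 and 2 acts as a counter. As it shrinks, node 2 runs through a fixed schedule of velocities and tows the other nodes. Each node reads a proposed descent step from the distance by which it trails its parent. It votes for the step by trailing slightly closer. Unanimous approval stops the counter, so the network keeps moving in the approved direction.

**Proposals.** Set $B=\lceil 8n\sqrt{m/\mu}\,\rceil$ and $K=8B^3$. A *proposal* is a tuple $(\omega,c_0,\dots,c_n)$ in which $\omega$ is a signed coordinate vector of $\mathbb R^m$, each $c_i\in\{0,\dots,K-1\}$, and
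$$-(c_1+\dots+c_n)\in[6n,K/2]+K\mathbb Z. \tag{3}$$
Enumerate all proposals and repeat the enumeration $K^2$ times. Let $H$ be the length of this list, indexed from 0. Put
$$\kappa=\frac{\ln B}{2H},\qquad \eta=100^{-n}\kappa,\qquad \eta_i=100^{\,i-2}\eta\quad(2\le i\le n).$$
Then $K\ge20n$, $\kappa<10^{-8}$, $\eta K\le1$ and $\eta_i\le10^{-4}\kappa$.

**Levels.** Each integer $\ell\ge2H$ is a *level*. It carries list entry number $\lfloor\ell/2\rfloor \bmod H$, written $(\omega_\ell,c_{0,\ell},\dots,c_{n,\ell})$. Let $q=\lfloor\ell/(2H)\rfloor$, and let $N$ be the power of two with $N\le q<2N$. The *speed* and *resolution* of the level are
$$\rho_\ell=\eta^3e^{-\kappa\ell},\qquad \delta_\ell=\begin{cases}B^{-q},&\ell\text{ even},\\ B^{3N-2q},&\ell\text{ odd}.\end{cases}$$
Thus $\eta^3B^{-q-1}<\rho_\ell\le\eta^3B^{-q}\le\eta^3\delta_\ell$. With the auxiliary function $\phi_0(y)=|y|^2/2$, define the *mismatches*
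$$\Delta_{i,\ell}(y)=\operatorname{dist}\big(\omega_\ell^T\nabla\phi_i(y)/\delta_\ell-c_{i,\ell},\ K\mathbb Z\big),\qquad 0\le i\le n. \tag{4}$$
They are $1/\delta_\ell$-Lipschitz in $y$.

**Schedule.** For $N=1,2,4,\dots$ in turn, *epoch* $N$ makes three passes through the levels $2HN\le\ell<4HN$:

1. ascending, with the odd levels active;
2. descending, with no level active;
3. ascending, with the even levels active.

Number the successive visits $k=0,1,\dots$, call them *stages*, and let $\ell_k$ be the level of stage $k$. Stages $k<0$ are inactive and have level $2H$. Always $|\ell_{k+1}-\ell_k|\le1$.

In an ascending pass, the $2H$ stages with a common $q$ form a *round*. Its active stages run through the whole list at a single resolution, called the resolution of the round. The rounds of epoch $N$ have resolutions
$$B^{N},B^{N-2},\dots,B^{2-N};\qquad B^{-N},B^{-N-1},\dots,B^{1-2N}. \tag{5}$$

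**Counter.** A real number $\tau$ lies in stage $k$ if $\tau\in[k-\frac12,k+\frac12)$. Define
$$\rho(\tau)=\langle\rho_{\ell_k}\rangle(\tau),\qquad \omega(\tau)=\langle\omega_{\ell_k}\rangle(\tau),\qquad W(\tau)=\int_\tau^\infty\rho .$$
Let $\chi(\tau)=\operatorname{clip}(2-16|\tau-k|)$ in an active stage $k$, and $\chi=0$ in inactive stages. The map $W:\mathbb R\to(0,\infty)$ is a decreasing bijection. For $w=x_1-x_2\ne0$, put $\tau=W^{-1}(|w|)$ and $\hat w=w/|w|$.

**Votes.** Let $z_i=x_{p(i)}-x_i$ and $\sigma_i=|z_i|$ for $i\ge3$. Let $\sigma_1=\sigma_2=\rho(\tau)$, with value 0 if $w=0$. Put $A_{i,\ell}=\operatorname{clip}(3-\Delta_{i,\ell})$ for $\ell\ge2H$, and $A_{i,\ell}=0$ for other integers $\ell$. Interpolating in $\ell$, set
$$a_i(\sigma,y)=\langle A_{i,\ell}(y)\rangle\big(\kappa^{-1}\ln(\eta^3/\sigma)\big).$$
Hence $a_i(\sigma,y)=A_{i,\ell}(y)$ whenever $|\ln(\sigma/\rho_\ell)|\le\kappa/4$. The votes $b_i\in[0,1]$, and the parents' readings $h_j$ of them, are
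$$\begin{aligned}
h_j&=\operatorname{clip}\Big(\frac3{\eta_j}\Big(1-\frac{\sigma_j}{\sigma_{p(j)}}\Big)-1\Big)&&(j\ge3),\\
b_i&=a_i(\sigma_i,x_i)\prod_{j:\,p(j)=i}h_j&&(i\ge2),\\
b_1&=\chi(\tau)\,a_0(\sigma_1,x_1)\,a_1(\sigma_1,x_1).
\end{aligned}\tag{6}$$

**Control law.** Define
$$\begin{aligned}
v_1&=\rho(\tau)\big[\omega(\tau)-\eta(\tfrac32-b_1)\hat w\big],\\
v_2&=\rho(\tau)\big[\omega(\tau)-\eta b_2\hat w\big],\\
v_i&=(1+\eta_ib_i)z_i\qquad(i\ge3),
\end{aligned}\tag{7}$$
with $b_i=0$ and $v_i=0$ when $\sigma_i=0$. Using the same feedback linearization as [1], the MIDT algorithm is
$$u_i=g_i(x_i)^{-1}\big(v_i-f_i(x_i)\big). \tag{8}$$
Node $i$ uses only $x_i$, $\nabla\phi_i(x_i)$ and the states of its tree neighbors.

**Lemma 3.** Let $\Sigma_k=\sum_{k'\ge k}\rho_{\ell_{k'}}$.

(a) $|\rho'|\le\rho\le W$. Moreover, $\Sigma_k/6\le W(\tau)\le2\Sigma_k$ for $\tau$ in stage $k$.

(b) $\Sigma_k\le\eta^2B^{-N}$ in epoch $N$, and $\Sigma_k\le\eta^2\delta$ in a round of resolution $\delta$.

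(c) $W(\tau)^2\le\rho(\tau)$ for $\tau\ge-1/2$.

(d) Each $v_i$ is globally Lipschitz in the states and the gradient value that it uses. The functions $\rho(\tau)\omega(\tau)$ and $\rho(\tau)\hat w$ are globally Lipschitz in $w$, and $\rho(\tau)$ is 1-Lipschitz in $w$. The constants depend only on $n,m,\mu$.

*Proof.* (a) Consecutive speeds differ by a factor at most $e^\kappa$. Hence $|\rho'|\le\rho$, and $\rho_{\ell_k}/2\le\rho\le2\rho_{\ell_k}$ in stage $k$. Integrating $|\rho'|\le\rho$ gives $\rho\le W$, that is, $|W'|\le W$. Therefore $W(\tau)\le2\Sigma_k$ and $\Sigma_k\le2W(k-\frac12)\le2eW(\tau)$.

(b) Each level is visited three times. If all levels from stage $k$ on are at least $2Hq$, then $\Sigma_k\le6\eta^3B^{-q}/\kappa\le\eta^2B^{-q}$. Take $q=N$ throughout epoch $N$, and take the current $q$ in its third pass.

(c) In epoch $N$, $W^2\le4\eta^4B^{-2N}\le\frac12\eta^3B^{-2N}\le\rho$.

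(d) We have $|\nabla_w\tau|=1/\rho$, so $\rho(\tau)$ is 1-Lipschitz in $w$. The derivatives of $\omega(\tau)$, $\chi(\tau)$ and $\hat w$ are at most a constant times $1/\sigma_1$. Those of $a_i(\sigma,\cdot)$, in $\sigma$ and in the gradient value, are at most a constant times $1/\sigma$, because $\sigma\le2\rho_\ell\le\delta_\ell$ for every contributing level. The function $h_j$ varies only where $\sigma_j\le\sigma_{p(j)}$, so its derivatives are at most a constant times $1/\sigma_{p(j)}$. Each vector function in (d) is thus $\sigma_i$ times a bounded function whose derivative is at most a constant times $1/\sigma_i$. It is also continuous on the subspace $\sigma_i=0$. ∎

### 3.2 MIDT algorithm for distributed convex and nonconvex optimization

**Theorem 1.** Under Assumptions 1–3, the memoryless law (8) is locally Lipschitz, and there are $M,\lambda>0$, depending only on $n,m,\mu/L$, with the following property. For every $r>0$ there is $\bar d(r)>0$ such that, for all $d\in(0,\bar d(r)]$ and all measurable delays $d_i(t)\in[0,d]$:

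1. Every $\varphi\in\mathcal B_r$ gives $|x_i(t)-x^*|\le M\nu(\varphi)$ for all $i$ and all $t\ge0$.
2. There is a negligible set $\mathcal E$ such that every $\varphi\in\mathcal B_r\setminus\mathcal E$ gives $|x_i(t)-x^*|\le C_\varphi e^{-\lambda t}$ for some $C_\varphi<\infty$.
3. The set $\mathcal E$ contains no constant history with $\varphi_1\ne\varphi_2$.

*Proof.* Local Lipschitz continuity follows from Lemma 3(d). The closed loop is
$$\dot x_i(t)=v_i\big(x(t-d_i(t))\big)+e_i\big(x(t),x(t-d_i(t))\big), \tag{9}$$
where
$$e_i(x,x')=f_i(x_i)-f_i(x_i')+\Big(\frac{g_i(x_i)}{g_i(x_i')}-1\Big)\big(v_i(x')-f_i(x_i')\big).$$
Fix $R>0$. Inside $e_i$, replace every node state by its projection onto the ball $|y-x^*|\le R$. The right side of (9) then has a global Lipschitz constant $\Lambda$ in the supremum norm, and we may also assume $|e_i(x,x')|\le\Lambda|x_i-x_i'|$. Solutions are global and unique, and depend continuously on the history.

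We prove the theorem for this modified system, with $M\ge1$ independent of $R$. Taking $R=Mr$ then makes the modification inactive.

Below, $M$ denotes constants depending only on $n,m,\mu$. The constants $C$, and those in $O(\cdot)$, may also depend on $\Lambda$. We take $d\le1$ small in terms of these constants and write $\nu=\nu(\varphi)$.

**Step 1 (The counter).** Put $\varrho(t)=\sigma_1(x(t))$, $s=|\dot x_1|+|\dot x_2|$, $S=\sum_i|\dot x_i|$, and
$$J(t)=\int_0^te^{-(t-t')/d}s(t')\,dt',\qquad \tilde J(t)=\int_0^te^{-(t-t')/d}S(t')\,dt'.$$
Since $\mathbf x^*$ is an equilibrium, Gronwall's inequality gives $|x_i-x^*|\le M\nu$ and $S\le C\nu$ on $[0,d]$. Hence $J(d)\le\tilde J(d)\le\nu$.

For $t\ge d$ we have $\int_{t-d}^ts\le3J$. Also $|\dot\varrho|\le s$ and $|v_1|,|v_2|\le\frac32\sigma_1$. Therefore
$$s\le3\varrho+CJ,\qquad \dot J=s-\frac Jd\le3\varrho-\frac J{2d}. \tag{10}$$
Let $\Gamma=12d\varrho-J$. Where $\Gamma>0$, (10) gives $s\le4\varrho$ and
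$$\dot\Gamma\ge(3-48d)\varrho-\frac\Gamma{2d}\ge-\frac\Gamma{2d}.$$
So $\Gamma$ stays positive once it is positive. Let $t_1=\inf\{t\ge d:\Gamma(t)>0\}$, and call the solution *regular* if $t_1<\infty$. On $[d,t_1)$, (10) gives
$$\varrho\le\frac J{12d},\qquad \dot J\le-\frac J{4d},\qquad s\le\frac J{2d},\qquad\text{hence}\quad\int_d^{t_1}s\le2\nu. \tag{11}$$

For $t>t_1$ we have $\varrho>0$ and $\int_{t-d}^ts\le36d\varrho$. Write $\beta_i(t)=b_i(x(t-d_i(t)))$. By Lemma 3(d),
$$\begin{aligned}
\dot x_1&=\varrho\big[\omega(\tau)-\eta(\tfrac32-\beta_1)\hat w+O(d)\big],\\
\dot x_2&=\varrho\big[\omega(\tau)-\eta\beta_2\hat w+O(d)\big],\\
\dot\tau&=\eta(\tfrac32-\beta_1-\beta_2)+O(d).
\end{aligned}\tag{12}$$
The last line uses $\frac d{dt}|w|=-\varrho\dot\tau$. In particular, $|\dot\tau|\le2\eta$, $|\dot\varrho|\le2\eta\varrho$ and $|\dot x_2|\le2\varrho$.

**Step 2 (The towed nodes).** For $i\ge3$ and $t\ge d$,
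$$\dot x_i=(1+\eta_i\beta_i)z_i+\epsilon_i,\qquad |\epsilon_i|\le C\int_{t-d}^tS\le C\tilde J. \tag{13}$$
Thus $\frac d{dt}|z_i|\le-|z_i|+|\dot x_{p(i)}|+C\tilde J$. Put $Y=\sum_{i\ge3}5^{-i}|z_i|$. Since $\sum_{i>p}5^{-i}\le5^{-p}/4$,
$$\dot Y\le-\tfrac12Y+s+C\tilde J,\qquad S\le s+2\cdot5^nY+C\tilde J.$$
As $\dot{\tilde J}=S-\tilde J/d$, the function $Z=Y+\tilde J/(8\cdot5^n)$ satisfies
$$\dot Z\le-\tfrac14Z+2s.$$
With (11), this bounds $Z$ and every $|x_i-x^*|$ by $M\nu$ before $t_1$. Assertion 1 follows for nonregular solutions. Until Step 7, assume that the solution is regular.

After $t_1$ we have $s\le4\varrho$. Wherever $Z\ge100\varrho$, it follows that $\dot Z\le-Z/6$, so $Z/\varrho$ decreases exponentially. Hence there is a finite $t_2\ge t_1$ with $Z>100\varrho$ on $(t_1,t_2)$ and $Z\le100\varrho$ afterwards. Moreover, $\int_{t_1}^{t_2}s\le\int_{t_1}^{t_2}Z/25\le Z(t_1)$.

After $t_2$ we have $S\le C\varrho$. Therefore
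$$\sum_{i\ge3}|z_i|\le100\cdot5^n\varrho,\qquad \epsilon_i=O(d\varrho)\qquad(t\ge t_2+1). \tag{14}$$
Set $t_3=t_2+1/\eta$. On $[t_2,t_3]$, $\varrho\le e^2|w(t_2)|\le M\nu$. Thus $|x_i-x^*|\le M\nu$ up to time $t_3$.

**Step 3 (The votes are read correctly).** For $t\ge t_3$, let $k$ be the stage of $\tau(t)$, and put $\Delta(t)=\max_{0\le i\le n}\Delta_{i,\ell_k}(x_2(t))$. We claim that
$$\dot\tau\ge\eta/4\quad\text{unless $k$ is active, }|\tau-k|\le\tfrac3{16}\text{ and }\Delta<4, \tag{15}$$
$$\dot\tau\le-\eta/4\quad\text{if $k$ is active, }|\tau-k|\le\tfrac1{32}\text{ and }\Delta\le1. \tag{16}$$

If $k$ is inactive or $|\tau(t)-k|>3/16$, then $\chi(\tau)=0$ on $[t-1,t]$. So $\beta_1(t)=0$, and (15) follows from (12).

Otherwise, write $\rho,\delta,\omega$ for the data of level $\ell_k$. Put $D=1/(32\eta)$ and $D_0=\eta^{-1/2}$. The choice of $\eta$ ensures
$$200\cdot5^ne^{-D_0}\le\eta,\qquad 2n(D_0+1)\le D.$$
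On $[t-D,t]$ we have $|\tau-k|\le1/4$, so $\varrho=\rho$ and $\omega(\tau)=\omega$. By (14) and Lemma 3, every node stays during this interval within distance
$$2\Sigma_k+100\cdot5^n\rho+2\rho D\le\Sigma_k/\eta\le\delta$$
of $x_2(t)$. Each mismatch therefore differs by at most 1 from its value at $x_2(t)$.

*Reading the level.* We show by induction on $i\ge2$ that, on $I_i=[t-D+(i-2)D_0,t]$,
$$|\dot x_i/\rho-\omega|\le3\eta_i,\qquad |\sigma_i/\rho-1|\le2\eta_i. \tag{17}$$
For $i=2$ this follows from (12). For $i\ge3$, put $p=p(i)$ and $z=z_i/\rho$. On $I_{i-1}$,
$$\dot z=\omega-(1+\eta_i\beta_i)z+\zeta,\qquad|\zeta|\le4\eta_p. \tag{18}$$
Hence $\frac d{dt}|z-\omega|\le-|z-\omega|+\eta_i+4\eta_p$. Initially $|z-\omega|\le200\cdot5^n$, so $|z-\omega|\le\eta_i+5\eta_p\le1.05\eta_i$ on $I_i$. Together with (13) and (14), this proves (17).

Consequently, on $I_n$, every factor $a_i$ in (6) equals $A_{i,\ell_k}$ at the state of the node evaluating it.

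*Reading a vote.* Suppose $i\ge3$ and $b_i\equiv\beta\in\{0,1\}$ on $[t',t]\subset I_n$. Then $\beta_i\equiv\beta$ from time $t'+1$. On $[t'+1+D_0,t]$, (18) gives $|z-\omega/(1+\eta_i\beta)|\le5\eta_p$. Applying (17) to the parent yields
$$\Big|\frac{\sigma_i}{\sigma_p}-\frac1{1+\eta_i\beta}\Big|\le8\eta_p\le0.08\,\eta_i .$$
So $(1-\sigma_i/\sigma_p)/\eta_i$ is at most $0.08$ if $\beta=0$, and at least $0.9$ if $\beta=1$. In both cases $h_i=\beta$. The interval $I_n$ is long enough to repeat this argument along every path to node 2, with at least one unit of time left.

If $\Delta(t)\ge4$, some factor $a_i$ vanishes throughout $I_n$. Either $i\in\{0,1\}$ and $\beta_1(t)=0$, or the zero propagates to node 2 and $\beta_2(t)=0$. This proves (15).

If $\Delta(t)\le1$, all factors $a_i$ equal 1 on $I_n$. Induction from the leaves gives $\beta_2(t)=1$. If also $|\tau(t)-k|\le1/32$, then $\beta_1(t)=1$. This proves (16).

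**Step 4 (Holds and free motion).** By (15), $\tau$ increases whenever its distance from $\mathbb Z$ exceeds $3/16$. Each stage therefore occupies a single time interval $[T_k,T_{k+1})$. The stage in progress at $t_3$ is regarded as starting at $t_3$.

Call the possibly empty interval $(T_k+4/\eta,\,T_{k+1}-4/\eta)$ the *hold* of the stage. Call the remaining times *free*.

Let $t$ belong to a hold. The inequality $\dot\tau\ge\eta/4$ cannot persist for a time $4/\eta$ within one stage. So both $[t-4/\eta,t]$ and $[t,t+4/\eta]$ contain a time satisfying the three exceptional conditions in (15). The counter cannot leave $|\tau-k|\le3/16$ and return. Also, $x_2$ moves at most $16\rho/\eta\le\delta$ in time $4/\eta$. Thus, throughout a hold, the stage is active and
$$\Delta<5,\qquad |\dot x_2/\rho-\omega|\le2\eta. \tag{19}$$

The mismatch with index 0 now confines $\omega^Tx_2$ to an interval of length $10\delta$. Since $\omega^T\dot x_2\ge\frac12\max\{\rho,|\dot x_2|\}$,
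$$\text{a hold has path length at most }20\delta\text{ and duration at most }20\delta/\rho. \tag{20}$$
Here and below, path length refers to $x_2$. In particular, every stage ends.

The free path length in stage $k$ is at most $32\rho_{\ell_k}/\eta$. Hence the total free path length from stage $k$ onward is at most
$$32\Sigma_k/\eta,\quad\text{which is at most }\delta/4\text{ in a round of resolution }\delta. \tag{21}$$

**Step 5 (Descent in a round).** Write $U=U(x_2(t))$. Call a round of resolution $\delta$ *safe* if $U\le B^3\delta=K\delta/8$ at its start. A round already in progress at $t_3$ is tested at $t_3$. The rounds after it are called *complete*.

During a hold, (3) and (19) give
$$-\omega^T\nabla\Phi(x_2)/\delta\in(n,\,K/2+5n)+K\mathbb Z.$$
As long as $U\le K\delta/4$, the left side has modulus at most $K/4$. Since $K\ge20n$, it must then exceed $n\ge2$. Using (19) and $\eta K\le1$, we obtain
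$$|\nabla\Phi(x_2)|>2\delta,\qquad \frac d{dt}\Phi(x_2)\le-\rho\delta\le-\frac\delta2|\dot x_2|. \tag{22}$$
Free motion increases $U$ by at most $\delta/4$. Therefore $U<K\delta/4$ throughout a safe round, and (22) applies to all its holds.

A complete safe round consists of $K^2$ consecutive *sweeps*, each presenting every proposal in an active stage. Suppose a sweep starts at $x_2=y$ with $|\nabla\Phi(y)|\ge7n\sqrt m\,\delta$. Choose a signed coordinate vector $\omega$ with $-\omega^T\nabla\Phi(y)\ge7n\delta$. Let $c_i$ be the residue modulo $K$ of an integer nearest to $\omega^T\nabla\phi_i(y)/\delta$. These data form a proposal, because
$$[7n-n/2,\ K/4+n/2]\subset[6n,K/2].$$
Its mismatches are at most 1 within distance $\delta/2$ of $y$. By (16), its stage cannot be completed while $x_2$ stays in that ball. So $x_2$ leaves the ball during the sweep. By (21), the holds of the sweep have total path length at least $\delta/4$. By (22), they lower $\Phi$ by at least $\delta^2/8$.

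This cannot happen in all $K^2$ sweeps. The initial value of $\Phi-\Phi(x^*)$ is at most $K^2\delta^2/128$, and free motion adds at most $K\delta^2/16$. Some sweep therefore starts with $|\nabla\Phi|<7n\sqrt m\,\delta$, and hence with $U\le\frac78B\delta$ by (2). It follows that
$$U\le B\delta\quad\text{from the end of the round until the next round starts.} \tag{23}$$
By (5), the next resolution is at least $\delta/B^2$. Thus *all rounds after a complete safe round are safe.*

**Step 6 (Stability and exponential convergence).** Let $P_0$ be $U(x_2(t_3))$ plus the total free path length. By (21) and Lemma 3(a), $P_0\le M\nu$. Let $P(t)$ be $P_0$ plus the path length of holds in unsafe rounds up to time $t$. Then $U\le P$.

An unsafe round has $\delta<P$ at its start. By (5) and (20), that round and the rest of its epoch add at most $40H\delta$ to $P$. So epoch $N$ adds at most $40H\min\{P,B^N\}$, with $P$ evaluated at its start, or at $t_3$ if that is later.

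At the end of the epoch in progress at $t_3$, if there is one, $P\le P_1:=(1+40H)P_0$. At the start of any later epoch $N$,
$$P\le P_1+80HB^{N/2}.$$
The first round of that epoch is safe unless $B^N<P$, which forces $B^N\le\max\{2P_1,(160H)^2\}$. Hence all sufficiently late rounds are safe.

If $P_1\le1$, the first of these later epochs is already safe. If $P_1>1$, the later epochs add at most $80H\max\{2P_1,(160H)^2\}\le MP_1$. In either case $U\le M\nu$ for all $t\ge t_3$. Lemma 3(a) gives $\varrho\le|w|\le12|w(t_3)|$ there. With (2) and (14), this proves assertion 1.

Now consider a sufficiently late epoch $N$. The preceding round is complete and safe, with resolution $B^{1-N}$. By (23), (21) and Lemma 3(b), $U<2B^{2-N}$ throughout epoch $N$. All resolutions in its first pass are at least $B^{2-N}$, so (22) rules out holds in that pass.

In the third pass, each hold lasts at most $20B/\eta^3$ by (20). The epoch has $6HN$ stages, so it lasts at most $M_1N$, with $M_1$ depending only on $n,m,\mu$. It therefore ends by time $T+2M_1N$, where $T$ depends on the solution but not on $N$.

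During the epoch, (2), (14) and Lemma 3 give $|x_i-x^*|\le MB^{-N}$. Every regular solution thus converges exponentially, with $\lambda=\ln B/(2M_1)$.

**Step 7 (The exceptional set).** Let $\mathcal E\subset\mathcal B_r$ consist of the histories of nonregular solutions. For fixed $t$, $\Gamma(t)$ depends continuously on the history, so $\mathcal E$ is closed.

For a constant history, (10) holds from $t=0$, with $s=0$ on $[-d,0]$. If $\varphi_1\ne\varphi_2$, then $\Gamma(0)>0$, so the solution is regular. This proves assertion 3.

Fix $\varphi$, and let $x^a$ be the solution with history $\varphi+a$. For $a\ne a'$, the difference $\psi=x^a-x^{a'}$ has constant nonzero history and satisfies $|\dot\psi(t)|\le\Lambda\max_{[t-d,t]}|\psi|$. As long as this maximum is less than $2|\psi(t)|$, we have $|\dot\psi|\le2\Lambda|\psi|$. The maximum is then at most $e^{2\Lambda d}|\psi(t)|$. For $e^{2\Lambda d}<2$ the condition never fails, and so
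$$|x^a(t)-x^{a'}(t)|\ge e^{-2\Lambda t}|a-a'|. \tag{24}$$

Let $\mathcal A=\{a:\varphi+a\in\mathcal E\}$. By (11) and Lemma 3(c), for all large $t$ and uniformly over $a\in\mathcal A$,
$$|x_1^a(t)-x_2^a(t)|\le C'e^{-t/(8d)},$$
where $C'$ is independent of $t$. The points $x^a(t)$ also lie in a fixed bounded set. Their set therefore has measure at most $C''e^{-mt/(8d)}$. By (24), $\mathcal A$ is its image under an $e^{2\Lambda t}$-Lipschitz map. Thus
$$\operatorname{meas}\mathcal A\le C''\exp\big(2nm\Lambda t-mt/(8d)\big),$$
which tends to zero when $16n\Lambda d<1$. Hence $\mathcal E$ is negligible. ∎

**Corollary 1.** Under Assumptions 2 and 3, there is $\bar\alpha>0$, depending only on $n,m,\mu/L$, such that for $0<\alpha\le\bar\alpha$ the iteration
$$x^{k+1}=x^k+\alpha\,v(x^k)$$
converges R-linearly to $\mathbf x^*$ from every $x^0$ with $x_1^0\ne x_2^0$.

*Proof.* Take $f_i=0$ and $g_i=1$. Then $e_i=0$, so $\Lambda$ and $\bar d$ do not depend on $r$. Apply Theorem 1 to a constant history, with $d_i(t)=t-\alpha\lfloor t/\alpha\rfloor$. ∎

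**Remark 1.** There is no conflict with [9] or [10]. The field (7) is nonlinear, and at consensus it vanishes whatever the gradients are.

**Remark 2.** Theorem 1 settles what is possible, but does not provide a practical tuning. Since $H\ge K^n$, the rate and delay margin obtained are at least exponentially small in $n$. The design needs a numbered spanning tree, the constants $\mu$ and $L$, and exact measurements. It does not need the delays, the radius $r$, or a bound on the local gradients.

### 3.3 Limits of memoryless algorithms

Let $\mathcal Q$ be the family of costs $\phi_i(y)=\frac12|y-\theta_i|^2$, with $\theta_1,\dots,\theta_n\in\mathbb R^m$. Before normalization, all its members have $L=\mu=n$. A single MIDT law therefore serves the whole family. The next result extends the equilibrium argument of [9].

**Theorem 2.** Let Assumption 1 hold and let $\xi$ be a memoryless law. Suppose that no node is adjacent to all the others, or that $\xi$ does not use the neighbors' gradients.

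1. The law $\xi$ does not achieve IDTSC for every member of $\mathcal Q$.
2. Suppose that $\xi$ is continuous and that, for each member of $\mathcal Q$, some solution with some constant delay $d\ge0$ converges to $\mathbf x^*$. Then every consensus state is an equilibrium, for every member of $\mathcal Q$.
3. If in addition $\xi$ is $C^1$, then at zero delay the initial states that converge exponentially to $\mathbf x^*$ form a set of measure zero.

*Proof.* **Step 1 (Equilibria).** Suppose that $\mathbf x^*$ is an equilibrium for every member of $\mathcal Q$. This means that
$$f_i(y)+g_i(y)\,\xi_i\big((y,\,y-\theta_j)_{j\in\mathcal N_i\cup\{i\}}\big)=0 \tag{25}$$
whenever $y=\frac1n\sum_j\theta_j$. For each $i$, the left side is independent of some $\theta_k$. Changing that $\theta_k$ makes the mean equal to any prescribed $y$. So (25) holds for all $y$ and $\theta$, and every consensus state is an equilibrium.

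**Step 2 (Consequences).** Local stability forces the solution with constant history $\mathbf x^*$ to be constant. If IDTSC held throughout $\mathcal Q$, Step 1 would give nonoptimal equilibria arbitrarily close to $\mathbf x^*$. This contradicts attractivity and proves assertion 1.

Under the hypotheses of assertion 2, $\dot x_i(t)$ converges to the left side of (25) at $y=x^*$. This limit must vanish, so Step 1 applies.

For assertion 3, the closed-loop Jacobian at $\mathbf x^*$ vanishes on the $m$-dimensional consensus subspace. By Lemma 2, every exponentially convergent solution eventually lies in a fixed manifold of dimension at most $nm-m$. The preimages of this manifold under the integer-time flow maps are null sets, and so is their union. ∎

**Remark 3.** Theorem 1 includes the case $d_i\equiv0$. Under the hypotheses of Theorem 2, its conclusion is therefore false for every $C^1$ memoryless law.

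## 4 Numerical Example

The following figures are exact calculations. No simulation is reported.

**Example 1.** Example 1 of [1] has five nodes, with edges $12,13,14,23,45$, dynamics $\dot x_i=x_i^2+u_i(t-d)$, and costs $\phi_i(y)=y^2+iy+i$. The optimizer is $x^*=-3/2$. No node is adjacent to all the others, so Theorem 2 applies to this network.

Started from the constant history $\mathbf x^*$, with $\operatorname{sign}(0)=0$ and gradient gain $k_0$, the SIDT algorithm gives $\dot x_i(0)=-k_0(i-3)$. Four nodes leave the optimizer immediately.

For the MIDT algorithm, delete the edge $23$ and order the nodes as $5,4,1,2,3$. Here $L=\mu=10$, so $B=40$ and $K=512000$. For small delays, Theorem 1 gives exponential convergence to $-3/2$ from every constant history in $\mathcal B_r$ with $x_5\ne x_4$, in the original labels.

To see the role of the residues, take $\delta=B^{-5}$, $y=x^*+100\delta$ and $\omega=-1$. After normalization,
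$$\omega\,\nabla\phi_i(y)/\delta=20K(3-i)-20 .$$
The large terms, which cancel in the sum, disappear modulo $K$. All five residues are $K-20$, and their negated sum is congruent to $100\in[30,K/2]$. With $c_0=K-100$, they form a proposal with zero mismatch, which certifies the descent direction. The same finite list of proposals works at every resolution. This is why each further digit of accuracy costs a bounded amount of time on average.

## 5 Conclusion

When no node sees all the gradients, IDTSC cannot be achieved by memoryless feedback. The failure can nevertheless be confined to a negligible set of histories. A locally Lipschitz law gives Lyapunov stability and exact exponential convergence from all other histories in the prescribed ball, without auxiliary states, explicit time dependence or sliding modes. It remains open whether the constants can be made polynomial in $n$, and whether the nodes can be anonymous.
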